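\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ed}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
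\newcommand{\dist}{\mathrm{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The price of universal sampling of graph signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph signal that is sampled by in-network aggregation has to be compressed under a budget on every link. Randomized aggregations are attractive because they can be designed without knowing the signal model, but it has not been known what this generality costs. In this paper we determine the cost. For every undirected network we construct one random linear scheme that competes with all protocols designed for a specific model, including interactive and nonlinear ones. The model can be any compact set. Suppose that a tailored protocol collects $m$ measurements and amplifies noise by a factor $K$. Then, for every $h\ge1$, the proposed scheme amplifies noise by $O(K)^h$ and exceeds the budget of each link by a factor $K^2m^{1/(h+1)}$, up to logarithms. We prove a matching lower bound for protocols that do not know the model. In the worst case over networks with $n$ nodes, the best noise amplification at overhead $L$ is $\exp(\Theta(\log n/\log L))$. The larger of the two can therefore be made $\exp(\Theta(\sqrt{\log n}))$ and no smaller. For signals that are sparse in an arbitrary orthonormal basis, with unknown support, all losses are polylogarithmic.
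\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the main attractions of compressed sensing (CS) is universality. A dense Gaussian matrix is chosen with no information on the signals, and yet it is nearly as good as a matrix designed for them \cite{CandesTao,Backurs,Jalal}. When the coefficients of a signal lie on the nodes of a graph, as in a sensor network, dense projections are expensive, since each of them involves the whole graph. Valsesia et al.\ \cite{VFM} therefore proposed to compute Gaussian combinations only within the neighborhoods of selected nodes. Their scheme needs neither the sparsity basis nor the support, and they observed that it obtains this generality at the expense of communication. This raises a basic question: \emph{compared with the best protocol designed for a given signal model, how much must be lost by a scheme that knows only the graph?}

This paper answers the question for arbitrary undirected networks and arbitrary models. Two losses are involved. The first is the factor $L$ by which the budget of each link is exceeded. The second is the factor $K'$ by which noise is amplified in the reconstruction. Against tailored protocols with constant noise amplification, the optimal worst-case tradeoff on $n$ nodes is
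\begin{equation}
\label{eq:law}
\log L\cdot\log K'=\Theta(\log n),
\end{equation}
for $L$ ranging from polylogarithmic to polynomial in $n$. It is achieved on every network by Gaussian aggregations over random trees. Hence a single nonadaptive linear scheme is within $n^{o(1)}$ of the best protocol for every model, on every link. Conversely, no scheme can make both losses polylogarithmic, although this is possible with centralized sampling.

Section \ref{sec:bkg} sets up the problem and reviews earlier work. Section \ref{sec:method} constructs the sampling scheme. Section \ref{sec:theory} proves the upper and lower bounds, and then treats sparse signals and one-hop aggregations. Section \ref{sec:conclusions} concludes.

\subsection*{Notation}

Vectors and matrices are written in bold. The Euclidean norm is $\|\cdot\|$, its unit ball is $\Bc$, and $\odot$ is the entrywise product. The vector $\xb_\Sx$ is obtained from $\xb$ by setting to zero the entries outside $\Sx$. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants, respectively large and small, whose values may change between occurrences. We fix a precision $\eta\in(0,1/2]$ and write
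\[
\lambda=\log(n/\eta).
\]

\section{Background}
\label{sec:bkg}

\subsection{Sampling over a network}

A \emph{network} is a connected undirected graph whose vertices are a set $\V$ of $n\ge2$ nodes and a fusion center $o$. Each link $e$ has a positive integer capacity $b_e$. For $\Sx\subseteq\V$, let $\Sx^c=\V\setminus\Sx$ and let $b(\Sx)$ be the total capacity of the links with exactly one end in $\Sx$. The function $b$ is subadditive, and $b(\Sx)\ge1$ if $\Sx\ne\emptyset$. The number of measurements that the center can collect is $m=b(\V)$. We consider the compressive regime $m\le n$. Node $i$ observes the entry $z_i$ of a signal $\zb\in\RR^n$.

\begin{definition}
A \emph{protocol} is a sequence of transmissions, each carrying one symbol across one link in either direction. The schedule is determined by a random seed, which is independent of $\zb$ and known to all vertices. Each symbol is a function of the seed, of the sender's coefficient and of the symbols the sender has received. We allow two types:
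\begin{itemize}
\item \emph{linear} protocols, where symbols are real and the functions are linear for every seed;
\item \emph{digital} protocols, where the functions are arbitrary and the alphabet has at most $n/\eta$ letters.
\end{itemize}
The protocol has \emph{overhead} $L\ge1$ if every link $e$ carries at most $Lb_e$ symbols.
\end{definition}

For $F:\V\to[0,\infty)$, extended by $F(o)=0$, the total variation is $\|F\|_\TV=\sum_{e=\{i,j\}}b_e|F(i)-F(j)|$. It obeys the triangle inequality, and
\begin{equation}
\label{eq:coarea}
\|\one_\Sx\|_\TV=b(\Sx),\qquad \|F\|_\TV=\int_0^\infty b(\{F>t\})\,dt .
\end{equation}

\subsection{Stable recovery}

A \emph{model} is any nonempty closed set $\X\subseteq\Bc$. Examples are the bandlimited signals in $\Bc$, the sparse signals in $\Bc$, and the range of a generative network. The observed signal is a point of $\X$ plus an arbitrary perturbation. We use instance optimality in probability \cite{CDD} as the recovery criterion.

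\begin{definition}
Let $K\ge1$ and $\eta'\ge0$. A protocol is \emph{$(K,\eta')$-stable} for $\X$ if there is a decoder, using the seed and the symbols received by $o$, whose output $\hat\zb$ satisfies
\[
\|\hat\zb-\zb\|\le K\bigl(\dist(\zb,\X)+\eta'\bigr)
\]
with probability at least $0.9$, for each $\zb\in\RR^n$. The model is \emph{$K$-feasible} if some protocol with overhead $1$ is $(K,\eta)$-stable for it.
\end{definition}

\begin{definition}
A protocol is \emph{$(K,K')$-universal} if it is $(K',K\eta)$-stable for every $K$-feasible model.
\end{definition}

Thus the transmissions of a universal protocol are the same for all models, and only the decoder knows $\X$.

\subsection{Related work}

Valsesia et al.\ \cite{VFM} prove that their local aggregations have the restricted isometry property when every node takes part in enough measurements, the number depending on a coherence between graph and basis. They build on the analysis of block diagonal matrices by Eftekhari et al.\ \cite{Eftekhari}. These are sufficient conditions for sparse signals. They do not compare the scheme with what another protocol could achieve on the same graph.

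Duarte et al.\ \cite{Duarte} give necessary and sufficient conditions, one for each subset of sensors, for recovering jointly sparse signals from separate Gaussian measurements. Their setting is noiseless. Feizi et al.\ \cite{Feizi} and Nabaee and Labeau \cite{Nabaee} combine CS with network coding for sparse sources. Wang et al.\ \cite{Wang} recover signals that are sparse in the node domain from sums over connected subgraphs.

For lossless coding of discrete sources, universality costs nothing asymptotically. Linear codes attain the Slepian--Wolf region \cite{SW,Csiszar}, and Ho et al.\ \cite{Ho} extend this to networks. These results do not give stable recovery. A small perturbation can affect all $n$ coefficients, and a lossless code would have to convey it.

In centralized CS, Backurs et al.\ \cite{Backurs} relate the number of measurements to the doubling dimension of the model. Jalal et al.\ \cite{Jalal} show that Gaussian measurements compete with every measurement matrix for every prior, up to a logarithmic factor. These are the results closest in spirit to ours. They involve a single bottleneck, whereas a network has one for each cut.

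We use several known ideas. The sampling sets come from R\"acke's tree decompositions \cite{Racke} and the rounding of Garg et al.\ \cite{GKR}, a combination used for network design in \cite{CGL}. The decoder refines nets from coarse to fine, as in \cite{Backurs}, and takes fresh measurements in each round, as in \cite{Gross}. The converse uses Gaussian channel capacity, as in \cite{PW,Jalal}. The main new ingredients are a reduction of any network to a Gaussian channel whose noise level is controlled by cuts (Lemma \ref{lem:channel}), a decoder that works on all scales of cuts at once, and the family of models behind the lower bound.

\section{Randomized tree aggregations}
\label{sec:method}

As in \cite{VFM}, each measurement is a Gaussian combination of the coefficients in a set of nodes, with variances that compensate for how often each node is used. The difference is that the sets are random and adapted to the cuts of the network.

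\subsection{Measurements}

For each measurement we independently draw a tree $T$ and then an aggregation set $\Ac\subseteq\V$, as described below. Let $p_i$ be the probability that $i\in\Ac$, given $T$. The measurement is
\begin{equation}
\label{eq:meas}
y=\sum_{i\in\V}\sqrt{w_i}\,g_iz_i,\qquad w_i=\frac{\one_\Ac(i)}{p_i},
\end{equation}
where the $g_i$ are independent standard Gaussians. In particular, $\Ed w_i=1$.

\subsection{Selection of the aggregation sets}

A \emph{decomposition tree} is a tree whose leaves are the vertices of the network. Each of its inner vertices is mapped to a vertex of the network, and each of its edges is mapped to a path joining the images of its ends. We root the tree at the leaf $o$ and write $\Sx_f\subseteq\V$ for the set of leaves below the edge $f$.

\begin{lemma}[R\"acke \cite{Racke}]
\label{lem:racke}
For every network there is a distribution over decomposition trees, computable in polynomial time, such that for every link $e$
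\[
\Ed\sum_{f:\ \text{the path of $f$ uses }e}b(\Sx_f)\le\alpha b_e,\qquad\alpha=O(\log n).
\]
\end{lemma}

We take $\alpha\ge\log_2(n+1)$ and draw $T$ from this distribution. Let $\mu_f$ be the largest power of two that does not exceed $b(\Sx_{f'})$ for any edge $f'$ at or above $f$. The top edge has $\Sx_f=\V$, so its value $M$ is the largest power of two not exceeding $m$. We keep the top edge. Going down, an edge $f$ whose parent edge $f'$ was kept is itself kept with probability $\mu_f/\mu_{f'}$, independently of the other choices. The set $\Ac$ consists of the nodes reached in this way. Given $T$, edge $f$ is kept with probability $\mu_f/M$. Hence $w_i\le m$.

The paths of the kept edges form a connected subgraph containing $\Ac$ and $o$. The sum \eqref{eq:meas} is computed by passing partial sums toward $o$ along a spanning tree of this subgraph. By Lemma \ref{lem:racke}, link $e$ is used with probability at most $\alpha b_e/M\le2\alpha b_e/m$.

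For $L\ge12\alpha$, \emph{tree aggregation with overhead $L$} takes $\lfloor Lm/(12\alpha)\rfloor$ such measurements. The expected load of $e$ is at most $Lb_e/6$, so by the Chernoff bound the load exceeds $Lb_e$ with probability at most $2^{-L}$. If the seed would overload some link, nothing is transmitted. This event has probability at most $(n+1)^{-10}$, which we add to the failure probabilities below. The scheme depends only on the network and on $L$.

\section{Theoretical analysis}
\label{sec:theory}

We first show that tree aggregation is universal, and then that its tradeoff between overhead and stability cannot be improved.

\subsection{Universality}

Both feasibility and recovery are governed by the uncertainty that remains in a model once the signal is known outside a set of nodes.

\begin{definition}
The \emph{slices} of a model $\X$ are the sets
\[
\X(\Sx,\ub,\sigma)=\{\xb\in\X:\|(\xb-\ub)_{\Sx^c}\|\le\sigma\},\qquad\Sx\subseteq\V,\ \ub\in\RR^n .
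\]
The model satisfies the \emph{cut-set condition} with constant $K$ if every slice with $\sigma\ge\eta$ contains at most $\exp(1+2\lambda b(\Sx))$ points at pairwise distances greater than $18K\sigma$.
\end{definition}

\begin{theorem}
\label{thm:main}
Consider any network, $K\ge1$ and an integer $h\ge0$.
\begin{enumerate}
\item[(a)] Every $K$-feasible model satisfies the cut-set condition with constant $K$.
\item[(b)] Tree aggregation with overhead
\[
L\ge CK^2\lambda^7m^{1/(h+1)}
\]
is $(K',K\eta)$-stable, with $K'=1080\,(216K)^h$, for every model that satisfies this condition.
\end{enumerate}
In particular, it is $(K,K')$-universal.
\end{theorem}

The proof needs two lemmas. The first says that the nodes that often share a measurement with a given node, or with a given set, lie behind a small cut.

\begin{lemma}
\label{lem:corr}
For every $j\in\V$ and $\Pc\subseteq\V$ there are functions $G_j,F_\Pc:\V\to[0,\infty)$ such that, for all $i$,
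\begin{align*}
\Ed[w_iw_j]&\le G_j(i), & \|G_j\|_\TV&\le3\lambda m,\\
\Ed[w_i\one_{\{\Ac\cap\Pc\ne\emptyset\}}]&\le F_\Pc(i), & \|F_\Pc\|_\TV&\le3\alpha\lambda\, b(\Pc).
\end{align*}
\end{lemma}

\begin{proof}
Fix $T$. Call an edge \emph{marked} if it is the top edge or if its value $\mu$ is smaller than that of its parent. A marked edge $f$ has $b(\Sx_f)<2\mu_f$. A path from the root contains at most $\log_2(2m)\le3\lambda/2$ marked edges. Therefore
\[
H_f=\sum_{f'\text{ marked, at or above }f}\frac{\one_{\Sx_{f'}}}{\mu_{f'}}
\qquad\text{satisfies}\qquad\|H_f\|_\TV\le3\lambda .
\]
Given $i$ and $f$, let $f^*$ be the lowest edge at or above $f$ with $i\in\Sx_{f^*}$. Conditionally on $f^*$ being kept, the events $\{i\in\Ac\}$ and $\{f\text{ is kept}\}$ are independent. Moreover, some marked edge at or above $f^*$ has the value $\mu_{f^*}$. Hence
\begin{equation}
\label{eq:corr}
\Ed[w_i\one_{\{f\text{ is kept}\}}\mid T]=\mu_f/\mu_{f^*}\le\mu_fH_f(i).
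\end{equation}
Applying this to the edge $f(j)$ incident to the leaf $j$ gives the first claim, with $G_j=M\,\Ed H_{f(j)}$.

Now let $\mathcal C_T$ be the set of tree edges whose paths use a link leaving $\Pc$. Every walk from $\Pc$ to $o$ uses such a link. So if $\Ac$ meets $\Pc$, some edge of $\mathcal C_T$ is kept. By \eqref{eq:corr} we can take $F_\Pc=\Ed\sum_{f\in\mathcal C_T}\mu_fH_f$. Since $\mu_f\le b(\Sx_f)$, Lemma \ref{lem:racke} gives $\Ed\sum_{f\in\mathcal C_T}\mu_f\le\alpha b(\Pc)$, which proves the second claim.
\end{proof}

The second lemma turns a batch of measurements into a direct noisy observation of the signal. The noise variance is of order $1/q$ outside a cut of capacity $q$. This remains true if the signal is arbitrarily large on a known set $\Pc$ with a much smaller cut.

\begin{lemma}
\label{lem:channel}
Fix $\nu\in(0,1]$, $\Pc\subseteq\V$, $\rho>0$, and $\rb\in\RR^n$ with $\|\rb_{\Pc^c}\|\le\rho$. From $\nu,\Pc,\rho$ and a batch of $O(\lambda^2m/\nu)$ measurements \eqref{eq:meas} of $\rb$, the center can compute a vector $\tilde\rb$ and sets $\Sx[q]\subseteq\V$, for $q>0$, with the following properties. On an enlarged probability space, $\tilde\rb=\rb+\bm\beta+\bm\xi$, where:
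\begin{enumerate}
\item[(i)] conditionally on a $\sigma$-field $\Fc$ that determines the sets $\Sx[q]$, the entries of $\bm\xi$ are independent centered Gaussians, with variance at most $\nu\rho^2/q$ outside $\Sx[q]$;
\item[(ii)] with probability at least $1-e^{-10\lambda}$, every $q>0$ with $q\ge12\alpha\lambda\,b(\Pc)$ satisfies
\[
b(\Sx[q])\le q\qquad\text{and}\qquad\|\bm\beta_{\Sx[q]^c}\|\le\sqrt\nu\,\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The estimator.} We discard the measurements that involve $\Pc$. Formally, put $\bar\wb=\wb\,\one_{\{\Ac\cap\Pc=\emptyset\}}$ and $\bar y=\langle\sqrt{\bar\wb}\odot\gb,\rb\rangle$. The center knows both. Let $\pi_i=\Ed\bar w_i$, and call $i$ \emph{usable} if $\pi_i\ge1/2$. No node of $\Pc$ is usable.

Split the batch into $J=\lceil20\lambda\rceil$ groups of $D=\lceil C\lambda m/\nu\rceil$ measurements. For each group and each usable $i$, compute
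\begin{equation}
\label{eq:back}
\tilde r_i=\frac1{D\pi_i}\sum_{t=1}^D\bar y_t\sqrt{\bar w_{ti}}\,g_{ti},
\qquad
v_i=\frac1{(D\pi_i)^2}\sum_{t=1}^D\bar y_t^2\,\bar w_{ti}.
\end{equation}
For each $i$ separately, retain the pair $(\tilde r_i,v_i)$ from the group with the smallest $v_i$. For unusable nodes set $\tilde r_i=\xi_i=0$ and $\beta_i=-r_i$. Let $\Sx[q]$ minimize $b$ among the sets that contain all unusable nodes and all nodes with $v_i>\nu\rho^2/q$.

\emph{The Gaussian part.} Consider one measurement. Write $\sqrt{\bar\wb}\odot\rb=s\,\ab$ with $s\ge0$ and $\|\ab\|=1$, taking a fixed $\ab$ if $s=0$. Put $\zeta=\langle\gb,\ab\rangle$, so that $\bar y=s\zeta$. Let $\zeta'$ be a new standard Gaussian and set $\gb'=\gb+(\zeta'-\zeta)\ab$. Then $\gb'$ is a standard Gaussian vector independent of $(\bar\wb,\zeta)$, and
\[
\bar y\,\sqrt{\bar\wb}\odot\gb=\bar y\,\sqrt{\bar\wb}\odot\gb'+\zeta(\zeta-\zeta')\,\bar\wb\odot\rb .
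\]
Thus, in each group, $\tilde r_i=r_i+\beta_i+\xi_i$ with
\[
\xi_i=\frac1{D\pi_i}\sum_t\bar y_t\sqrt{\bar w_{ti}}\,g'_{ti},
\qquad
\beta_i=r_i\Bigl(\frac1D\sum_t\frac{\zeta_t(\zeta_t-\zeta'_t)\bar w_{ti}}{\pi_i}-1\Bigr).
\]
Let $\Fc$ be generated by all the pairs $(\bar\wb_t,\zeta_t)$. It determines the values $v_i$, the retained groups and the sets $\Sx[q]$. Given $\Fc$, the retained $\xi_i$ are independent with laws $N(0,v_i)$. This proves (i).

\emph{The remainder.} The variables $\zeta,\zeta'$ and $\bar\wb$ are independent, and $\bar w_i\le m$. So the terms averaged in $\beta_i$ have mean $1$ and $p$-th absolute moment at most $p!\,C^pm^{p-1}$. By Bernstein's inequality, $|\beta_i|\le\sqrt\nu\,|r_i|$ except with probability $2e^{-cD\nu/m}$. By the choice of $D$, this holds for all usable nodes and all groups, except with probability $\frac12e^{-10\lambda}$. The bound on $\bm\beta$ follows, since the nodes outside $\Sx[q]$ are usable and hence not in $\Pc$.

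\emph{The cuts.} In each group, Lemma \ref{lem:corr} gives
\[
2\,\Ed v_i\le G(i),\qquad\text{where }G=\frac8D\sum_{j\notin\Pc}r_j^2G_j,\qquad\|G\|_\TV\le\frac{24\lambda m\rho^2}{D}\le\frac{\nu\rho^2}2 .
\]
By Markov's inequality and the independence of the groups, all retained values satisfy $v_i\le G(i)$, except with probability $n2^{-J}\le\frac12e^{-10\lambda}$. An unusable node has $F_\Pc(i)\ge1-\pi_i>1/2$. Hence the function
\[
H=2F_\Pc+\frac{q}{\nu\rho^2}\,G
\]
exceeds $1$ at every node that $\Sx[q]$ is required to contain. Also $\|H\|_\TV\le6\alpha\lambda b(\Pc)+q/2\le q$. By \eqref{eq:coarea}, some $t\in(0,1)$ has $b(\{H>t\})\le q$. Therefore $b(\Sx[q])\le q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a).} Take a protocol with overhead $1$ that is $(K,\eta)$-stable for $\X$. Let $\xb$ be uniform on $N$ points of $\X(\Sx,\ub,\sigma)$ at pairwise distances greater than $18K\sigma$, where $\sigma\ge\eta$. Run the protocol on
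\[
\zb=(\xb+\bm\gamma)_\Sx+\ub_{\Sx^c},\qquad\bm\gamma\sim N(0,\eta^2\Ib/n).
\]
With probability at least $8/9$ we have $\|\bm\gamma\|\le3\eta$, and then $\|\zb-\xb\|\le4\sigma$. So with probability at least $0.8$ the output satisfies $\|\hat\zb-\xb\|\le5K\sigma+4\sigma\le9K\sigma$, which identifies $\xb$.

Fix the seed. The inputs outside $\Sx$ are constant, so what the center receives is determined by the at most $b(\Sx)$ symbols leaving $\Sx$. In a digital protocol they carry at most $\lambda b(\Sx)$ nats. In a linear protocol they are determined by the inner products of $\xb+\bm\gamma$ with at most $b(\Sx)$ orthonormal vectors. By the Gaussian channel bound \cite{CT}, their mutual information with $\xb$ is then at most $\frac12b(\Sx)\log(1+n/\eta^2)\le\lambda b(\Sx)$. Fano's inequality gives $0.8\log N\le\lambda b(\Sx)+\log2$, which implies the cut-set condition.

\emph{Part (b).} We may assume $h\le\log_2m$, because $m^{1/(h+1)}\le2$ already at $h=\lfloor\log_2m\rfloor$. Let $\xb\in\X$ be a point nearest to $\zb$, and let $d=\|\zb-\xb\|$. Set
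\[
\theta=216K,\qquad B=\max\{(2m)^{1/(h+1)},12\alpha\lambda\},\qquad q_j=\tfrac12B^{h+1-j},\qquad\nu=\frac c{\theta^2\lambda B}.
\]

The state of the decoder consists of pairs $(\ub_j,\Sx_j)$ for $0\le j\le h+1$. We call it \emph{valid at scale $s$} if
\begin{equation}
\label{eq:valid}
b(\Sx_j)\le q_j\qquad\text{and}\qquad\|(\xb-\ub_j)_{\Sx_j^c}\|\le\sigma_j:=\theta^js\qquad\text{for all }j .
\end{equation}
So the estimates become less accurate as $j$ grows, but their exceptional sets lie behind smaller cuts. We always keep $\Sx_0=\V$, which satisfies \eqref{eq:valid} because $q_0\ge m$. At the other end $q_{h+1}=1/2$, so a valid state has $\Sx_{h+1}=\emptyset$. Initially every $\ub_j$ is an arbitrary point of $\X$, and $\Sx_j=\emptyset$ for $j\ge1$. This state is valid at scale $2$.

The decoder performs $\lceil\log_2(1/\eta)\rceil+2\le3\lambda$ rounds, at the scales $s=2,1,1/2,\dots$, each with a fresh batch. A round computes a new pair for each $j=1,\dots,h+1$ from the old state, as follows. We use the convention $(\ub_{h+2},\Sx_{h+2})=(\ub_{h+1},\emptyset)$.
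\begin{enumerate}
\item Let $\Nc_j$ be a maximal subset of the slice $\X(\Sx_{j-1},\ub_{j-1},\sigma_{j-1})$ with pairwise distances greater than $18K\sigma_{j-1}=\sigma_j/12$.
\item Apply Lemma \ref{lem:channel} to $\rb=\zb-\ub_{j+1}$, with $\Pc=\Sx_{j+1}$ and $\rho=2\theta\sigma_j$. The measurements of $\rb$ are obtained from those of $\zb$ by linearity. Put $\tilde\zb=\ub_{j+1}+\tilde\rb$ and $\Sx'_j=\Sx[q_j]$.
\item Let $\ub'_j\in\Nc_j$ minimize $\|\mathbf P(\tilde\zb-\ub'_j)\|$, where $\mathbf P$ is the projection onto the coordinates outside $\Sx_j'$.
\end{enumerate}
If $\Nc_j$ is empty, the old $\ub_j$ is kept. The old $\ub_{h+1}$ is also kept if $\|\ub'_{h+1}-\ub_{h+1}\|>2\sigma_{h+1}$. The output is the final $\ub_{h+1}$.

We claim that a state valid at a scale $s\ge s^*:=\max\{\eta,24d/\theta\}$ becomes valid at scale $s/2$, except with probability $2(h+1)e^{-10\lambda}$. Condition on the old state and fix $j\ge1$. We have $d\le\sigma_j/24$, and so $\|\rb_{\Pc^c}\|\le\theta\sigma_j+d\le\rho$. We also have $12\alpha\lambda b(\Pc)\le q_j$. Thus Lemma \ref{lem:channel}(ii) gives, except with probability $e^{-10\lambda}$,
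\[
b(\Sx'_j)\le q_j,\qquad\|\mathbf P\bm\beta\|\le\sqrt\nu\,\rho\le\sigma_j/24 .
\]
The point $\xb$ lies in the slice of step 1. Hence some $\ub^*\in\Nc_j$, which does not depend on the batch, has $\|\ub^*-\xb\|\le\sigma_j/12$. By Lemma \ref{lem:channel}(i), for each $\ub\in\Nc_j$ the inequality
\begin{equation}
\label{eq:gauss}
\langle\bm\xi,\mathbf P(\ub-\ub^*)\rangle\le\frac{\sigma_j}{24}\,\|\mathbf P(\ub-\ub^*)\|
\end{equation}
fails with probability at most
\[
\exp\Bigl(-\frac{q_j}{4608\,\nu\theta^2}\Bigr)=\exp\Bigl(-\frac{\lambda q_{j-1}}{4608\,c}\Bigr).
\]
The cut-set condition gives $\log|\Nc_j|\le1+2\lambda q_{j-1}$, and $q_{j-1}\ge1$. For small $c$, \eqref{eq:gauss} therefore holds on all of $\Nc_j$, except with probability $e^{-10\lambda}$.

Put $\bm\Delta=\mathbf P(\ub'_j-\ub^*)$. Minimality in step 3 gives $\|\bm\Delta\|^2\le2\langle\tilde\zb-\ub^*,\bm\Delta\rangle$. Since $\tilde\zb-\ub^*=(\xb-\ub^*)+(\zb-\xb)+\bm\beta+\bm\xi$, we obtain
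\[
\|\bm\Delta\|\le2\Bigl(\frac1{12}+\frac3{24}\Bigr)\sigma_j=\frac5{12}\,\sigma_j,
\qquad\text{hence}\qquad\|\mathbf P(\ub'_j-\xb)\|\le\frac{\sigma_j}2 .
\]
For $j=h+1$ we have $\mathbf P=\Ib$, so the new point is within $\frac32\sigma_{h+1}$ of the old one and is accepted. This proves the claim.

Since $h+1\le2\lambda$, all the rounds with $s\ge s^*$ succeed, except with probability $12\lambda^2e^{-10\lambda}<0.01$. The state is then valid at the first scale $s$ below $s^*$. The remaining rounds move $\ub_{h+1}$ by at most $4\theta^{h+1}s$ in total. Therefore
\[
\|\hat\zb-\zb\|\le5\theta^{h+1}s^*+d\le1080\,\theta^h(d+K\eta).
\]
The decoder uses $O(\lambda^3m/\nu)$ measurements. An overhead $O(\alpha\lambda^3/\nu)=O(K^2\lambda^5B)$ provides them, and $B\le C\lambda^2m^{1/(h+1)}$.
\end{proof}

\subsection{Optimality of the tradeoff}

In Theorem \ref{thm:main}, a factor of order $K$ is lost at each of $h$ scales of cuts. We now show that every universal protocol suffers this loss, even on a network made of disjoint stars.

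\begin{theorem}
\label{thm:lower}
Let $h\ge1$, $B\ge2$ and $n\ge1152B^{4h}$ be integers. Let $K\ge110$ and $K\eta\le(55/K)^h$. There is a network with $n$ nodes and $12B^h\le m\le24B^h$ on which every $(K,K')$-universal protocol, linear or digital, with overhead $L\le cB/\lambda$ has
\[
K'\ge\frac1{56}\Bigl(\frac K{55}\Bigr)^h .
\]
This holds even if universality is required only for finite models that have a linear $(K,0)$-stable protocol with overhead $1$.
\end{theorem}

The signal will consist of blocks of decreasing amplitude, each of which hides a description of the previous one. A tailored protocol knows where to read these descriptions. The next lemma shows that other protocols cannot find them. It is a soft-covering statement in the spirit of Wyner \cite{Wyner}. Its linear case is the usual second moment computation for Gaussian regression; see, e.g., \cite{RXZ}.

\begin{lemma}
\label{lem:hide}
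Let $\sv$ be uniform on $2^H$ unit vectors whose pairwise inner products are at most $\epsilon\le1/2$ in absolute value. Let the matrix $\Gam$ and the vector $\bm\gamma$ have independent standard Gaussian entries, independent of $\sv$, and put $\zb=(\Gam\sv+\eta\bm\gamma)/\sqrt{1+\eta^2}$. Let $\psi$ be a fixed map that is affine of rank at most $p$, or that takes at most $e^{\lambda p}$ values. Let $P$ be the law of $\psi(\zb)$ and let $P_\Gam$ be its law given $\Gam$. Then
\[
\Ed\,\chi^2(P_\Gam\|P)\le e^{2\epsilon\lambda p}-1+2^{-H}e^{2\lambda p}.
\]
\end{lemma}

\begin{proof}
Form $\zb'$ from the same $\Gam$ and independent copies $\sv',\bm\gamma'$. Given $\sv$ and $\sv'$, the vectors $\zb$ and $\zb'$ are standard Gaussian with entrywise correlation $\tau=\langle\sv,\sv'\rangle/(1+\eta^2)$. Let $P_\tau$ be the joint density, or mass function, of $(\psi(\zb),\psi(\zb'))$. Then
\[
1+\Ed\,\chi^2(P_\Gam\|P)=\Ed\,W(\tau),\qquad W(\tau)=\int\frac{P_\tau(y,y)}{P(y)}\,dy,
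\]
with a sum in the discrete case.

If $\psi$ is affine, we may replace it by an orthogonal projection onto $p'\le p$ dimensions. A Gaussian integral gives $W(\tau)=(1-\tau)^{-p'}$.

If $\psi$ is discrete, Gaussian hypercontractivity \cite[Ch.~11]{ODonnell} gives $P_\tau(y,y)\le P(y)^{2/(1+|\tau|)}$. By concavity,
\[
W(\tau)\le\sum_yP(y)^{(1-|\tau|)/(1+|\tau|)}\le e^{2|\tau|\lambda p}.
\]

In both cases $W(\tau)\le e^{2\epsilon\lambda p}$ when $\sv\ne\sv'$. The event $\sv=\sv'$ has probability $2^{-H}$. On that event $W(\tau)\le e^{2\lambda p}$, because $1+\eta^{-2}\le e^{2\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Since $L\ge1$, we have $B\ge1/c$. Put
\[
\theta=K/55\ge2,\qquad N=3B^{3h},\qquad q_\ell=12B^\ell,\qquad a_\ell=\theta^{-\ell}/2\qquad(0\le\ell\le h).
\]

\emph{The network.} Split the nodes into blocks $0,\dots,h$ of sizes $n_\ell\ge16Nq_\ell$, which the bound on $n$ allows. Each block is a star with unit capacities. Its hub is joined to $o$ by a link of capacity $q_\ell$.

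\emph{The models.} Let $\omega_\ell\in\{0,1\}^{B^{\ell+1}}$ for $0\le\ell<h$, and let $\omega_{-1}$ and $\omega_h$ be constants. By Hoeffding's inequality, in any dimension at least $3H/\epsilon^2$ there are $2^H$ normalized sign vectors with pairwise inner products at most $\epsilon$ in absolute value. We can therefore fix codes
\[
\omega_\ell\mapsto\gb_\ell(\omega_\ell)\in\{\pm N^{-1/2}\}^N,
\qquad
\omega_{\ell-1}\mapsto\ub_\ell(\omega_{\ell-1})\in\{\pm q_\ell^{-1/2}\}^{q_\ell},
\]
with $\epsilon=B^{-h}$ for the first and $\epsilon=1/2$ for the second. Let $\Gam_\ell\in\RR^{n_\ell\times Nq_\ell}$ have independent $N(0,1/n_\ell)$ entries. The model $\X_\Gam$ consists of the signals $\xb(\omega)$ whose $\ell$-th block is
\[
a_\ell\Gam_\ell\sv_\ell,\qquad\sv_\ell=\gb_\ell(\omega_\ell)\otimes\ub_\ell(\omega_{\ell-1}).
\]
Call $\Gam=(\Gam_0,\dots,\Gam_h)$ \emph{good} if all the singular values lie in $[1/2,3/2]$. This fails with probability at most $\sum_\ell2e^{-n_\ell/32}<1/2$ \cite[Cor.~5.35]{Vershynin}. If $\Gam$ is good, then $\X_\Gam\subseteq\Bc$.

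\emph{The tailored protocol.} Let $\Gam$ be good, and write $\zb=\xb(\omega)+\eb$ with $\|\eb\|=\dist(\zb,\X_\Gam)$. Denote the blocks of $\zb$ and $\eb$ by $\zb_\ell$ and $\eb_\ell$. For $\ell\ge1$, hub $\ell$ collects $\zb_\ell$ and arranges $\sqrt N\,a_\ell^{-1}\Gam_\ell^+\zb_\ell$ as an $N\times q_\ell$ matrix, where $\Gam_\ell^+$ is the pseudoinverse. It sends one uniformly random row to $o$. This is a linear protocol with overhead $1$.

The row equals $\pm\ub_\ell(\omega_{\ell-1})$ plus an error of mean squared norm at most $4\|\eb_\ell\|^2/a_\ell^2$. Codewords of different messages are at distance at least $1$, whatever their signs. So nearest-codeword decoding returns a wrong $\hat\omega_{\ell-1}$ with probability at most $16\|\eb_\ell\|^2/a_\ell^2$. Such a mistake affects only the blocks $\ell-1$ and $\ell$ of $\xb(\hat\omega)$, where the squared error is at most $9(a_{\ell-1}^2+a_\ell^2)\le18\theta^2a_\ell^2$. Hence
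\[
\Ed\|\xb(\hat\omega)-\xb(\omega)\|^2\le288\,\theta^2\|\eb\|^2 .
\]
By Markov's inequality, $\|\xb(\hat\omega)-\zb\|\le55\theta\|\eb\|$ with probability at least $0.9$. So this protocol is $(K,0)$-stable for $\X_\Gam$.

\emph{A protocol that does not know $\Gam$.} Fix a protocol with overhead $L\le cB/\lambda$. Let $\Pi$ consist of the seed and the symbols received by $o$. Draw $\Gam$ as above and $\omega$ uniformly. We erase the last block and add a little noise to the others:
\begin{equation}
\label{eq:hard}
\zb_h=0,\qquad\zb_\ell=a_\ell(\Gam_\ell\sv_\ell+\eta\bm\gamma_\ell),\quad\bm\gamma_\ell\sim N(0,\Ib/n_\ell)\qquad(\ell<h).
\end{equation}
We show that $\omega_0$ cannot be inferred from $(\Gam,\Pi)$.

For $1\le\ell\le h$, define experiment $\ell$ by replacing each block $\zb_j$ with $\ell\le j<h$ by an independent $N(0,a_j^2(1+\eta^2)\Ib/n_j)$ vector. Experiment $h$ is \eqref{eq:hard}. For $1\le\ell<h$, experiments $\ell+1$ and $\ell$ differ only in block $\ell$. To compare them, condition on the seed, on $\omega_0,\dots,\omega_{\ell-1}$, and on $\Gam_j$ and $\zb_j$ for all $j\ne\ell$. These variables are independent of $(\Gam_\ell,\omega_\ell,\bm\gamma_\ell)$, because block $\ell+1$ has already been replaced or erased.

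Now $\Pi$ is determined by the symbols that hub $\ell$ sends to $o$. They form a map of $\zb_\ell$ as in Lemma \ref{lem:hide}, with $p=Lq_\ell$, so that $\lambda p\le12cB^{\ell+1}$. After rescaling, their law given $\Gam_\ell$ is $P_{\Gam_\ell}$ in experiment $\ell+1$ and $P$ in experiment $\ell$. We apply the lemma with $H=B^{\ell+1}$ and $\epsilon=B^{-h}$. For small $c$,
\[
\Ed\,\chi^2(P_{\Gam_\ell}\|P)\le48cB^{\ell+1-h}+e^{-B^{\ell+1}/2}.
\]
The total variation distance between the laws of $(\Gam,\omega_0,\Pi)$ in the two experiments is at most the square root of this quantity. Summing over $\ell$ and using $B\ge1/c$, the distance between experiments $h$ and $1$ is at most $0.1$ for small $c$.

In experiment $1$, only block $0$ depends on $\omega_0$. Fix the seed and the other blocks. Then $\Pi$ is determined by at most $Lq_0$ letters, or by $\Qb\zb_0$ for a fixed $\Qb$ with at most $Lq_0$ orthonormal rows. In the second case, $I(\omega_0,\Gam;\Qb\zb_0)\le\frac12Lq_0\log(1+\eta^{-2})$. So in both cases
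\[
I(\omega_0;\Pi\mid\Gam)\le\lambda Lq_0\le12cB .
\]
The message $\omega_0$ has $B$ bits. By Fano's inequality, any estimator finds it with probability at most $(12cB+\log2)/(B\log2)\le0.1$. Under \eqref{eq:hard} the success probability is therefore at most $0.2$. Hence there is a good $\Gam$ for which every estimator of $\omega_0$ from $\Pi$ succeeds with probability at most $0.4$.

\emph{Conclusion.} Fix this $\Gam$, and suppose that the protocol is $(K',K\eta)$-stable for $\X_\Gam$ with $K'<\theta^h/56$. The erased block has norm at most $\theta^{-h}$. The added noise has mean squared norm at most $\eta^2/3$, so its norm is at most $2\eta$ with probability at least $11/12$. In that case $\|\zb-\xb(\omega)\|\le3\theta^{-h}$. Thus, with probability greater than $0.8$,
\[
\|\hat\zb-\xb(\omega)\|\le4K'\theta^{-h}+3\theta^{-h}\le7K'\theta^{-h}<1/8 .
\]
Signals with different $\omega_0$ are at distance at least $a_0/2=1/4$. So $\hat\zb$ reveals $\omega_0$ with probability greater than $0.8$, which is a contradiction.
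\end{proof}

The two theorems together give the law \eqref{eq:law}.

\begin{corollary}
\label{cor:price}
Fix $K\ge110$ and let $\eta=1/n$. Let $K^*(n,L)$ be the infimum of the values $K'$ such that every network with $n$ nodes has a $(K,K')$-universal protocol with overhead $L$. For large $n$ and $\log^8n\le L\le n^{1/100}$,
\[
K^*(n,L)=\exp\Bigl(\Theta\Bigl(\frac{\log n}{\log L}\Bigr)\Bigr),
\]
with constants depending only on $K$. Consequently, $\inf_{L\ge1}\max\{L,K^*(n,L)\}=\exp(\Theta(\sqrt{\log n}))$.
\end{corollary}

\begin{proof}
For large $n$ we have $L/(CK^2\lambda^7)\ge L^{1/9}$. So Theorem \ref{thm:main} applies with $h=\lceil9\log n/\log L\rceil$, which gives the upper bound.

In Theorem \ref{thm:lower}, take $B=\lceil L\lambda/c\rceil$ and the largest $h$ with $1152B^{4h}\le n$. For large $n$ we have $h=\Theta(\log n/\log L)$, $h\ge12$ and $K^{h+1}\le n$. Hence $K^*\ge2^h/56\ge2^{h/2}$.

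The last statement follows by taking $\log L=\sqrt{\log n}$, since $K^*$ is nonincreasing in $L$.
\end{proof}

\subsection{Sparse signals with unknown support}

For the model studied in \cite{VFM}, the losses at different scales can be made to add up rather than multiply. Let $\Ub$ be any real orthonormal basis, such as the graph Fourier basis, and let
\[
\Sigma_k=\{\xb\in\Bc:\|\Ub^T\xb\|_0\le k\}.
\]

\begin{theorem}
\label{thm:sparse}
Consider any network, and suppose that $\Sigma_{k'}$ is $K$-feasible for some $k'\ge CK^2k\log^2(2m)$. Then tree aggregation with overhead $CK^2\lambda^7$ is $(CK\log(2m),\eta)$-stable for $\Sigma_k$.
\end{theorem}

No incoherence between the graph and the basis is assumed. The decoder is a polyhedral estimate in the sense of \cite{JN}, and we build its test vectors by chaining. For a symmetric compact convex set $\Tc$, write $\|\ab\|_\Tc=\sup_{\wb\in\Tc}\langle\ab,\wb\rangle$. We need the duality theorem for Euclidean covering numbers.

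\begin{lemma}[Artstein, Milman and Szarek \cite{AMS}]
\label{lem:ams}
Suppose that a symmetric convex body $\Tc\subset\RR^n$ is covered by $e^H$ Euclidean balls of radius $t$. Then there is a map $\pb:\Bc\to\RR^n$ with at most $e^{CH}$ values such that $\|\ab-\pb(\ab)\|_\Tc\le Ct$ for all $\ab\in\Bc$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $\xb\in\Sigma_k$ be nearest to $\zb$, and let $d=\|\zb-\xb\|$. Put $J=\lceil\log_2(2m)\rceil$, $\kappa=c/(KJ)$ and $\nu=c\kappa^2/\lambda$. We may assume $k'\ge k/\kappa^2$. The decoder performs $O(\lambda)$ rounds, at the radii $R=2,1,1/2,\dots$ down to $\eta$, starting from $\ub=0$. Each round uses a fresh batch and replaces $\ub$ by a point of $\Sigma_k\cap(\ub+R\Bc)$. If the construction below fails, $\ub$ is kept. We show that if $\|\ub-\xb\|\le R$ and $\sigma:=\kappa R\ge d+\eta$, then the new point is within $R/2$ of $\xb$, except with probability $2e^{-10\lambda}$.

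Apply Lemma \ref{lem:channel} to $\rb=\zb-\ub$ with $\Pc=\emptyset$ and $\rho=2R$, and assume that (ii) holds. Then $\Sx[1/2]=\emptyset$, and $\tilde\zb=\ub+\tilde\rb$ satisfies $\|\tilde\zb-\xb-\bm\xi\|\le2\sigma$. Put
\[
\Sx_j=\bigcup_{i=0}^j\Sx[2^{i-1}]\quad(0\le j<J),\qquad\Sx_J=\V .
\]
These sets increase with $j$, and $b(\Sx_j)\le2^j$. Outside $\Sx_j$, the entries of $\bm\xi$ have variance at most $8\nu R^22^{-j}$. Define
\[
\Tc=\{\wb:\|\wb\|\le R/2,\ \|\Ub^T\wb\|_1\le\sqrt k\,R\},\qquad\Tc_j=\{\wb\in\Tc:\|\wb_{\Sx_j^c}\|\le\sigma\}.
\]
Keeping the $k'$ largest coefficients of $\wb\in\Tc$ changes it by at most $R\sqrt{k/k'}\le\sigma$. So $\Tc_j$ lies within distance $\sigma$ of the slice $\Sigma_{k'}(\Sx_j,0,2\sigma)$. By Theorem \ref{thm:main}(a), the body $\Tc_j+\sigma\Bc$ is covered by $\exp(3\lambda2^j)$ balls of radius $38K\sigma$. Lemma \ref{lem:ams} now gives maps $\pb_j$, with at most $\exp(C\lambda2^j)$ values, such that
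\[
\|\ab-\pb_j(\ab)\|_{\Tc_j}\le\delta:=CK\sigma\qquad\text{for all }\ab\in\Bc .
\]
Since $\Tc_0\subseteq\sigma\Bc$, we may take $\pb_0=0$.

The increment $\ab_j=\pb_{j+1}(\ab)-\pb_j(\ab)$ satisfies $\|\ab_j\|_{\Tc_j}\le2\delta$, because $\Tc_j\subseteq\Tc_{j+1}$. The set $\Tc_j$ is the intersection of $\Tc$ with a cylinder that has $0$ in its interior. By convex duality,
\[
\|\ab_j\|_{\Tc_j}=\min\bigl\{\|\ab_j-\fb\|_\Tc+\sigma\|\fb\|:\ \fb\text{ supported on }\Sx_j^c\bigr\}.
\]
Choose a minimizer $\fb_j$ that depends only on $\ab_j$, and put $\fb(\ab)=\sum_{j<J}\fb_j$. Since $\Tc_J=\Tc$,
\begin{equation}
\label{eq:test}
\|\fb_j\|\le2\delta/\sigma,\qquad\|\ab-\fb(\ab)\|_\Tc\le(2J+1)\delta .
\end{equation}

As $\ab$ varies, $\fb_j$ takes at most $\exp(C\lambda2^j)$ values. They are determined by $\Fc$ and supported outside $\Sx_j$. A union bound shows that, except with probability $e^{-10\lambda}$, all of them satisfy
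\[
|\langle\fb_j,\bm\xi\rangle|\le C\sqrt{\nu\lambda}\,R\,\|\fb_j\|\le2\delta
\]
for all $j$. Therefore $|\langle\fb(\ab),\tilde\zb-\xb\rangle|\le6J\delta$ for all $\ab\in\Bc$.

The decoder selects any $\ub'\in\Sigma_k\cap(\ub+R\Bc)$ that satisfies these same inequalities in place of $\xb$. The difference $\ub'-\xb$ is $2k$-sparse and has norm at most $2R$, so it belongs to $4\Tc$. By \eqref{eq:test},
\[
\|\ub'-\xb\|=\sup_{\ab\in\Bc}\langle\ab,\ub'-\xb\rangle\le12J\delta+4(2J+1)\delta\le CKJ\kappa R\le R/2 .
\]

Hence, with probability at least $0.99$, we have $\|\ub-\xb\|\le R$ at the first radius $R$ below $(d+\eta)/\kappa$. The later rounds move $\ub$ by at most $2R$. So the final error is at most $3(d+\eta)/\kappa+d$. The required overhead is $O(\alpha\lambda^3/\nu)=O(K^2\lambda^7)$.
\end{proof}

\subsection{One-hop aggregations}

Tree aggregation may use long paths. When neighborhoods have bounded overlap, the same guarantees hold for strictly local Gaussian aggregations, namely those of \cite{VFM} with repeated sampling nodes and unit variances.

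Let $\mathcal R$ be a dominating set of a graph on $\V$, which may now be directed. Each $a\in\mathcal R$ observes the signal on its closed in-neighborhood $\bar\Nc_a$ and has an integer budget $m_a\ge1$, with $m=\sum_am_a\le n$. In a \emph{one-hop protocol} with overhead $L$, node $a$ sends at most $Lm_a$ linear or digital symbols to the center.

\begin{corollary}
\label{cor:onehop}
Suppose that every node lies in at most $\Delta$ of the sets $\bar\Nc_a$. Then Theorems \ref{thm:main} and \ref{thm:sparse} hold for one-hop protocols, with
\[
b(\Sx)=\sum_{a:\,\bar\Nc_a\cap\Sx\ne\emptyset}m_a
\]
and with the overhead multiplied by $\Delta$. The universal scheme lets each $a$ send independent standard Gaussian combinations of the coefficients in $\bar\Nc_a$.
\end{corollary}

\begin{proof}
This function $b$ is subadditive, is at least $1$ on nonempty sets, and has $b(\V)=m$. At overhead $1$, at most $b(\Sx)$ symbols depend on $\zb_\Sx$. So the proof of Theorem \ref{thm:main}(a) applies, and it remains to prove Lemma \ref{lem:channel}.

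Let each $a$ contribute one group of $Dm_a$ measurements, with $\wb=\one_{\bar\Nc_a}$ and $D=\lceil C\Delta\lambda/\nu\rceil$. Discard the groups whose neighborhoods meet $\Pc$. In each remaining group, apply \eqref{eq:back} on $\bar\Nc_a$, with $Dm_a$ terms and $\pi_i=1$. For each node, retain the group of least variance among the remaining groups that contain it, and call the node unusable if there is none. The analysis of $\bm\xi$ and $\bm\beta$ is unchanged.

The variance in group $a$ is a single number $v^{(a)}$. By the chi-square tail bound, all remaining groups satisfy $v^{(a)}\le2\|\rb_{\bar\Nc_a}\|^2/(Dm_a)$, except with probability $\frac12e^{-10\lambda}$. Summing over these groups gives
\[
\sum_am_av^{(a)}\le2\Delta\rho^2/D\le\nu\rho^2/2 .
\]
Let $\Sx[q]$ consist of the unusable nodes and the nodes whose retained variance exceeds $\nu\rho^2/q$. Every group that meets $\Sx[q]$ was discarded or has $v^{(a)}>\nu\rho^2/q$. Hence $b(\Sx[q])\le b(\Pc)+q/2\le q$.
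\end{proof}

The network of Theorem \ref{thm:lower} is of this form with $\Delta=1$. So, for bounded overlap, local Gaussian aggregations attain the optimal tradeoff.

\subsection{Discussion}

The two bounds also agree in their dependence on $K$. Let $L=m^\gamma$ with $1/(h+1)<\gamma<1/h$, let $\lambda=O(\log m)$, and let $m$ be large. By Theorems \ref{thm:main} and \ref{thm:lower}, the best noise amplification that can be guaranteed on all networks lies between $(K/55)^h/56$ and $1080(216K)^h$. Its order is therefore exactly $K^{\lfloor1/\gamma\rfloor}$. In particular, every polynomial overhead gives an amplification independent of $n$, and no subpolynomial overhead does.

The loss comes from the presence of many cuts. Suppose that a single hub sees the whole signal. Theorem \ref{thm:main}(a) with $\Sx=\V$ gives a net of $\X$ with radius $18K\eta$ and $e^{O(\lambda m)}$ points. Then $O(\lambda m)$ Gaussian measurements preserve the distances from $\zb$ to these points up to a constant factor. So a logarithmic overhead gives constant amplification, in line with \cite{Backurs,Jalal}.

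The results have some limits. The measurements can be generated in polynomial time, but the decoders use exhaustive search, and we have not optimized the powers of $\lambda$. The guarantees hold for each signal with high probability, and not uniformly over all perturbations. Noise is added to the signal, while the links are exact. Theorem \ref{thm:sparse} compares with a protocol for a sparsity level that is larger by a factor $O(K^2\log^2(2m))$. Finally, we do not treat general directed networks or bounds on delay.

\section{Conclusions}
\label{sec:conclusions}

We determined how much is lost by sampling a graph signal without knowing its model. On every undirected network, Gaussian aggregations over random trees stably recover every model that any protocol can stably recover. With overhead $L$ they amplify noise by $\exp(O(\log n/\log L))$, and there are networks on which no universal protocol does better. The price of universality is thus $\exp(\Theta(\sqrt{\log n}))$ for general models, and at most polylogarithmic for sparse signals in any orthonormal basis.

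\end{document}
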